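# Online RUSBoost on Highly Imbalanced Data Streams: A Burn-In Exponent Linear in the Number of Base Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Pineau introduced three online versions of RUSBoost, with the guarantee that for naive Bayes base learners they converge to batch RUSBoost as both class counts grow. We ask how far this guarantee extends when the class ratio $R$ grows as well. Fix $M\ge2$ base learners and any two full-support class distributions on a finite feature space whose limiting batch recursion is nondegenerate. Let the stream be i.i.d., and let the sampling rate balance the classes. Batch RUSBoost then converges once the stream is much longer than $R$. For online RUSBoost2 and RUSBoost3 on $R^\theta$ examples, the threshold is exactly $\theta=M$. Above it they converge. At every non-integer $\theta\in(1,M)$, with probability bounded away from zero, they spend almost the whole stream predicting the majority class on every input. For online RUSBoost1 the threshold lies between $(M+2)/3$ and $(M+1)/2$. Truncating one running estimate restores the batch threshold in all three variants.

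## 1 Introduction

In seizure detection, fraud screening and similar tasks, examples arrive one at a time and very few are positive. A learner for such a stream is useful only if it stops calling everything negative after a reasonable number of positive examples.

Wang and Pineau [1] converted several batch ensembles for imbalanced data into one-pass algorithms. Their Theorem 3 states that online RUSBoost with naive Bayes converges to batch RUSBoost as the class counts $N^+$ and $N^-$ tend to infinity. They ask how fast this happens and examine the question experimentally. One would hope for a guarantee that depends on $N^+$ and not on the class ratio $R$.

This paper shows that no such guarantee exists. Throughout, the stream is i.i.d., the sampling rate balances the classes, $M\ge2$ is fixed and $R\to\infty$. The class distributions are fixed, have full support on a finite space, and satisfy a nondegeneracy condition (Section 4.1). The contributions are the following.

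1. Batch RUSBoost converges as soon as $N^+\to\infty$. Online RUSBoost2 and RUSBoost3 need $R^{M-1-o(1)}$ positive examples, and this exponent is exact. Online RUSBoost1 needs at least $R^{(M-1)/3-o(1)}$.
2. The failure is total. With constant probability, at least $1/e$ for RUSBoost2, the online ensemble has zero recall at almost all times before the threshold, apart from finitely many exceptional exponents. This holds for *every* admissible pair of class distributions.
3. For RUSBoost2 with $M\ge5$, a failure lasting $R^{(M-1)/4-o(1)}$ positive examples has limiting probability above $0.99$.
4. A one-line change to the weight update makes $N^+\to\infty$ sufficient again.

Section 2 reviews earlier work and Section 3 recalls the algorithms. Section 4 sets up the comparison, Section 5 states the theorems, and Sections 6 and 7 discuss them and conclude. All proofs are in the Supplementary Materials.

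## 2 Related Work

RUSBoost [2] undersamples the majority class before each round of AdaBoost. Its online versions [1] build on the Poisson scheme of Oza and Russell [3], [4], and are used as baselines for imbalanced streams [5]. The convergence theorems in [1], [4] give no rate. Wang and Pineau observed that online RUSBoost can track its batch version poorly, and named unreliable early estimates as one cause. That observation is the closest precursor of this paper. We know of no earlier bound on how long the effect lasts.

Pelossof et al. [6] approximate the batch weights more closely when the base classifiers are fixed in advance. Chen et al. [7] point out that the Oza–Russell guarantee is only asymptotic. They, Beygelzimer et al. [8], and Noarov and Roth [9] prove finite-sample guarantees for different algorithms. The lower bounds in [8] concern worst-case weak learners, whereas ours concern naive Bayes on ordinary i.i.d. data.

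The limit of infinite imbalance was studied by Owen [10]. Aghbalou et al. [11] obtain batch error bounds governed by the number of minority examples. Limiting boosting weights, as our repair does, is a familiar idea [12].

## 3 Technical Background

### 3.1 Streams and naive Bayes

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ be finite, and let $P_0,P_1$ be strictly positive distributions on it. The examples $(x_t,y_t)$ are independent, with $\Pr(y_t=1)=1/(R+1)$ and $x_t\sim P_{y_t}$.

For a nonnegative table $\mu$ on $\mathcal X\times\{0,1\}$ with class totals $\mu^y$, define
$$s_y(x)=\mu^y\prod_{j=1}^d\frac{\sum_{x':\,x'_j=x_j}\mu(x',y)}{\mu^y},$$
with $s_y=0$ if $\mu^y=0$. Naive Bayes predicts 1 exactly when $s_1(x)>s_0(x)$.

### 3.2 Batch RUSBoost

Batch RUSBoost keeps AdaBoost's weights $D_m$, errors and votes, all computed on the whole sample of size $N$. Only the training set changes. With balanced sampling, the three variants in [1] are:

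- **RUSBoost1:** keep the positives and $N^+$ random negatives, then draw $2N^+$ of these examples in proportion to $D_m$.
- **RUSBoost2:** draw $N^+$ examples from each class in proportion to $D_m$.
- **RUSBoost3:** draw $N$ examples from $D_m$, then keep a random fraction $1/R$ of the negatives.

### 3.3 Online RUSBoost

Stage $m$ has a table of training counts and four counters $A_m,B_m,G_m,W_m$, all initially zero. These are $\lambda_m^{POS},\lambda_m^{NEG},\lambda_m^{SC},\lambda_m^{SW}$ in [1]. Put $S_m=A_m+B_m$ and $\epsilon_m=W_m/S_m$. Let $n^+,n^-$ be the class counts so far, counting each example once as in the text of [1], and let $q=n^+/n^-$.

> **Algorithm 1: Online RUSBoost [1].** On example $t$, set $\lambda_1=1$. For $m=1,\dots,M$:
> 1. Add $\lambda_m$ to $A_m$ if $y_t=1$, and to $B_m$ otherwise.
> 2. Add a $\mathrm{Poisson}(r)$ number of copies of the example to table $m$, with the *rate* $r$ given below.
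> 3. Add $\lambda_m$ to $G_m$ if the updated learner classifies the example correctly, and to $W_m$ otherwise.
> 4. Set $\lambda_{m+1}=\lambda_m/(2(1-\epsilon_m))$ in the first case and $\lambda_{m+1}=\lambda_m/(2\epsilon_m)$ in the second.

| Variant (parameter $C$ of [1]) | Rate of a positive | Rate of a negative |
|---|---|---|
| RUSBoost1 ($C=1$) | $\lambda_m\frac{2n^+}{t}\frac{S_m}{A_m+qB_m}$ | $\lambda_m\frac{2n^+}{t}\frac{qS_m}{A_m+qB_m}$ |
| RUSBoost2 ($C=1$) | $\lambda_m\frac{n^+}{t}\frac{S_m}{A_m}$ | $\lambda_m\frac{n^+}{t}\frac{S_m}{B_m}$ |
| RUSBoost3 ($C=R$) | $\lambda_m$ | $\lambda_m/R$ |

We call $\lambda_m(t)$ the *weight* of example $t$ at stage $m$. The example is *drawn* at that stage if at least one copy is added. Write $h_m^n$, $A_m(n)$, and so on for the state after $n$ examples. The vote of stage $m$ is
$$v_m(n,x)=(2h_m^n(x)-1)\ln\frac{G_m(n)}{W_m(n)}\in[-\infty,\infty].$$
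The ensemble predicts $H_n(x)=1$ when $\sum_m v_m(n,x)>0$, and 0 otherwise. Any convention may be used when $n^-=0$ or when opposite infinite votes occur.

## 4 Methods

### 4.1 The limit ensemble

Both algorithms are compared with a deterministic ensemble. Start from $w_1\equiv1$. Given $w_m$, let
$$\mu_m(x,y)=w_m(x,y)P_y(x),\qquad a_m=\sum_x w_m(x,1)P_1(x).$$
For RUSBoost2, divide the entries $\mu_m(x,1)$ by $a_m$. Let $g_m$ be the naive Bayes rule of $\mu_m$, and set
$$e_m=\sum_{x:\,g_m(x)=1}\mu_m(x,0),\qquad 
w_{m+1}(x,y)=\begin{cases}w_m(x,y)/(2(1-e_m)),&g_m(x)=y,\\ w_m(x,y)/(2e_m),&g_m(x)\ne y.\end{cases}$$
Let $F(x)=\sum_{m\le M}(2g_m(x)-1)\ln\frac{1-e_m}{e_m}$ and $H_*=\mathbf 1\{F>0\}$.

The pair $(P_0,P_1)$ is **regular** for a variant if no $g_m$ is constant or has a tied score, and $F$ has no zero. In that case $0<e_m<1$ and $\sum_x\mu_m(x,0)=1$ for all $m\le M$. Regularity is an open condition.

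For example, take $\mathcal X=\{0,1\}$, $P_1(0)=b$ and $P_0(1)=2b$, with $0<b<1/4$. Then $g_1(x)=x$ and $e_1=2b$. At stage 2 the negative entries are $(\frac12,\frac12)$, and the positive entries before normalization are $(\frac14,\frac{1-b}{2-4b})$. Hence $g_m(x)=x$ and $e_m=\frac12$ for all $m\ge2$. The pair is regular for every $M$ and every variant, and $H_*$ has recall $1-b$ and false positive rate $2b$.

### 4.2 The source of the delay

Here is an informal account for RUSBoost3. The first positive arrives after about $R$ correctly classified negatives. If stage 1 misses the first few positives, they reach stage 2 with weight about $R$. Negatives enter that stage's table at rate about $1/R$, so learner 2 predicts "positive" everywhere until time $R^2$.

During that period the positives are the only examples it gets right, so their weights grow. Stage 3 receives positive weight about $R^2$ and stays constant until time $R^3$. Each stage passes on a disturbance $R$ times larger than the one it received. The stage currently affected has an extreme error estimate, and so it dominates the vote.

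### 4.3 Truncated online RUSBoost

In step 4 only, replace $\epsilon_m$ by the nearest point of $[\eta,1-\eta]$, where $\eta=1/(2+\ln(1+n^+))$. The change needs no knowledge of the horizon and stores no examples.

## 5 Theoretical Analysis

In every theorem, $M\ge2$ and a pair $(P_0,P_1)$ regular for the variant in question are fixed, and $R\to\infty$. Non-integer times are rounded down. Define
$$\theta_m=m\quad\text{(RUSBoost2, RUSBoost3)},\qquad 
\theta_m=\frac{m+2}{3}+\frac{1-(-1/2)^{m-1}}{9}\quad\text{(RUSBoost1)}.$$
The second sequence begins $1,\frac32,\frac74,\frac{17}8$.

**Theorem 1.** *If $N/R\to\infty$, each batch variant outputs $H_*$ with probability tending to 1.*

**Theorem 2.** *Let $N=R^\theta$, where $1<\theta<\theta_M$ and $\theta\notin\{\theta_2,\dots,\theta_{M-1}\}$. For each online variant there is $c>0$, depending only on $P_1$ and $M$, such that for every $\delta>0$,*
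$$\liminf_{R\to\infty}\ \Pr\big(H_n\equiv0\text{ for all but at most }\delta N\text{ of the times }n\le N\big)\ge c .$$
*For RUSBoost2 one can take $c=1/e$.*

**Theorem 3.** *Let $N=R^\theta$. Then $\Pr(H_N=H_*)\to1$ for online RUSBoost2 and RUSBoost3 if $\theta>M$, and for online RUSBoost1 if $\theta>(M+1)/2$.*

**Theorem 4.** *Consider online RUSBoost2. For an integer $1\le s<M$, let $N=R^{1+(M-1)/s}$ and $\pi_s=\prod_{i=0}^{s-1}(1-e^{-2^{-i}})$. For every $\delta>0$, with probability at least $1-\pi_s-o(1)$,*
$$\sum_{R\le n\le N,\ H_n\not\equiv0}\frac1n\le\delta\ln R .$$

Thus the ensemble predicts only the majority class on almost all of $[R,N]$, measured on a logarithmic time scale. Note that $\pi_4<0.007$.

**Theorem 5.** *If $N/R\to\infty$, each truncated online variant satisfies $\Pr(H_N=H_*)\to1$.*

## 6 Discussion of the Results

Averaging Theorem 2 over time gives deterministic sample sizes $n\in[N/2,N]$ with $\Pr(H_n\equiv0)\ge c-o(1)$. At these sizes both class counts tend to infinity and the batch algorithm returns $H_*$. Whenever $H_*\not\equiv0$, the convergence statement of [1] therefore fails as a joint limit in $N^+$ and $N^-$. Its reading at a fixed class ratio is not contradicted.

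For RUSBoost2 and RUSBoost3 the boundary is $N^-=(N^+)^{M/(M-1)}$. With the ten base learners used in [1], the critical exponent is $10/9$.

In RUSBoost1 and RUSBoost3 the dominant stage predicts 1 and has a negative voting weight. In RUSBoost2 it predicts 0 and has error close to zero. Discarding learners with $\epsilon_m>1/2$ from the vote therefore does not remove the failure of RUSBoost2.

For RUSBoost1 the bounds match only at $M=2$. Lemma 6 shows that $\theta_M$ is exact on the event used for the lower bound, but we do not exclude slower runs elsewhere. All results are asymptotic in $R$ and concern categorical naive Bayes. They make no numerical prediction for the experiments in [1].

## 7 Conclusions

In the setting studied here, every additional base learner multiplies the burn-in of online RUSBoost2 and RUSBoost3 by about the class ratio. Batch RUSBoost pays no such price, and neither does the truncated online algorithm. The exact exponent for RUSBoost1 and the case of continuous features remain open.

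## Supplementary Materials

### A. Conventions

Fix a horizon $\bar N$ and put $L=\ln(\bar N/R)$. For the original algorithms, take $\bar N=R^\Theta$ with a constant $\Theta$ exceeding $M+1$ and $\theta+1$. For the truncated ones, take $\bar N=N$. All times are at most $\bar N$.

Write $X\lesssim Y$ if $X\le L^KY$ for a constant $K$ and all large $R$. Write $X\approx Y$ if both $X\lesssim Y$ and $Y\lesssim X$. A statement holds *for $X\ll Y$* if there is a constant $K$ such that it holds whenever $L^KX\le Y$. Constants are deterministic and are chosen in order of appearance. They may depend on $M,P_0,P_1,\Theta$ and on earlier constants.

Attach an independent unit-rate Poisson process $\Pi$ to each triple $(m,x,y)$. Generate each draw as the increment of that process over the next interval of length $r$. Since $r$ is determined before the increment is read, this gives the correct law. It is the usual random time change [13]. Each table entry now equals $\Pi(\text{cumulative rate})$.

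Let $\tau$ be the time of the first positive. Let $\Omega$ be the event that:

- $\tau\ge R/L$;
- for all $n\ge RL$, the count of each $(x,y)$ up to time $n$ is within a factor $1\pm L^{-1/4}$ of its mean;
- each process has $\Pi(1/L)=0$, and $|\Pi(u)-u|\le L^{-1/4}u$ for all $u\ge L$.

The conditions on $\tau$ and $\Pi(1/L)$ fail with probability $O(1/L)$. Kolmogorov's maximal inequality on dyadic intervals bounds the other failure probabilities by $O(L^{-1/2})$. Hence $\Pr(\Omega)\to1$.

Lemmas 1–6 hold pathwise on $\Omega$, with uniform $o(1)$ terms. We use the following facts freely.

- We have $\tau\approx R$. For $t\ge\tau$, $n^+\approx t/R$ and $n^-\approx t$.
- A *block* $(t/2,t]$ with $t\ge2RL$ contains $\approx t/R$ copies of each $(x,1)$ and $\approx t$ copies of each $(x,0)$.
- Always $\Pi(u)\lesssim u$. If $u\ge L$ or $\Pi(u)\ge1$, then $\Pi(u)\approx u$.

If every entry of class $y$ is at least $\kappa\mu^y$, then $\kappa^d\mu^y\le s_y(x)\le\mu^y$. The upper bound holds for any table. This gives:

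**(NB)** If all entries of class $y$ are $\approx V>0$ and the other class has total $\ll V$, the learner is the constant $y$.

### B. Convergence

**Lemma 1.** *For $m\le M+1$, $\lambda_m\ge2^{1-m}$ and $S_m(n):=\sum_{t\le n}\lambda_m(t)\approx n$. For $m\le M$, $\lambda_{m+1}\ge\lambda_m/2$, and the negatives up to time $n$ have total rate $\lesssim n/R$ at stage $m$. In RUSBoost1 and RUSBoost2, so do the positives. All of this also holds with truncation.*

*Proof.* Every multiplier in step 4 is at least $1/2$, which gives the lower bounds. With truncation, every multiplier is $O(L)$, so $\lambda_m\approx1$.

Without truncation, use the inequality $\sum\Delta z/z\le1+\ln(z_{\rm last}/z_{\rm first})$ for the successive positive values of an increasing counter. Applied to $G_m$ and $W_m$, it gives
$$S_{m+1}(n)\le\frac{S_m(n)}2\Big(\sum\frac{\Delta G_m}{G_m}+\sum\frac{\Delta W_m}{W_m}\Big)\le S_m(n)\big(1+\ln(2^{m-1}S_m(n))\big).$$
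Since $\ln\bar N=O(L)$, induction gives $S_m(n)\lesssim n$. This also proves the rate bound for RUSBoost3.

In the other variants all rates vanish before $\tau$. For $\tau\le t\le n$, a positive has rate $\lesssim(n/R)\Delta A_m/A_m$ and a negative has rate $\lesssim(n/R)\Delta B_m/B_m$. The sums of these relative increments are $O(L)$ by the same inequality. With truncation, this last step uses $A_m\lesssim\bar N/R$ and $B_m(\tau)\gtrsim R$. ∎

Say that stage $m$ is *settled* on a range of times if $h_m^n=g_m$ and $\epsilon_m(n)=e_m+o(1)$ uniformly on that range.

**Lemma 2.** *Suppose all stages before $m$ are settled for $n\ge T$, where $T\ge RL$. Let $J=A_m(T)$, so that $T/R\lesssim J\lesssim T$. Then $\lambda_m(t)=(1+o(1))w_m(x_t,y_t)$ for $t>T$, and $A_m(n)\lesssim J+n/R$. Moreover, with or without truncation, stage $m$ is settled for*
$$n\gg RJ\quad\text{(RUSBoost2, RUSBoost3)},\qquad n\gg\sqrt{RJT}\quad\text{(RUSBoost1)}.$$

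*Proof.* The first two claims follow from step 4. Truncation is inactive at settled stages, because $\eta\to0$ for $t\ge RL$. For $t\gg T$ it follows that
$$S_m(t)=(1+o(1))t,\quad B_m(t)=(1+o(1))t,\quad A_m(t)=(1+o(1))(J+a_mt/R).\tag{1}$$
We show that in the stated range the cumulative rates equal $(1+o(1))V\mu_m(x,y)$ for some $V\gg1$.

*RUSBoost3.* The rates up to time $T$ total $\lesssim J$. Later examples contribute $(1+o(1))(n/R)\mu_m(x,y)$, which dominates for $n\gg RJ$.

*RUSBoost2.* For $t\gg RJ$, (1) shows that a positive has rate $(1+o(1))w_m(x,1)/a_m$ and a negative has rate $(1+o(1))w_m(x,0)/R$. The earlier rates total $\lesssim J$ by Lemma 1. Again $V=n/R$ works.

*RUSBoost1.* For $t\gg T$, the two rates are $(1+o(1))w_m(x,1)\nu(t)$ and $(1+o(1))w_m(x,0)\nu(t)/R$, where
$$\nu(t)=\frac{2t}{RJ+(a_m+1)t}.$$
The function $\nu$ is increasing and concave, so $I(n)=\sum_{t\le n}\nu(t)\ge n\nu(n)/2$. Up to time $n\gg T$, the positive and negative counts deviate from their means by $o(n/R)$ and $o(n)$ respectively. Summation by parts therefore shows that these examples contribute $(1+o(1))\mu_m(x,y)I(n)/R$. The earlier rates total $\lesssim T/R$, whereas
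$$I(n)/R\gtrsim\min\{n/R,\ n^2/(R^2J)\}.$$
So $V=I(n)/R$ works for $n\gg\sqrt{RJT}$.

In each case the table itself is $(1+o(1))V\mu_m$. As $g_m$ has no ties, $h_m^n=g_m$ from some time $T'$ of the stated order. The weight received before $T'$ is $\lesssim T'$. Hence $W_m(n)=(e_m+o(1))n$ for $n\gg T'$. ∎

**Proof of Theorem 1.** Suppose inductively that $ND_m(i)=(1+o_P(1))w_m(x_i,y_i)$ uniformly over the sample. Both class counts tend to infinity in probability. Apply the law of large numbers to the sample, the undersampling and the resampling. The normalized training table then converges in probability to the normalization of $\mu_m$, so the learner equals $g_m$ with probability tending to 1. The positives carry $D_m$-mass $O_P(1/R)$, so its error tends to $e_m$. The weight update completes the induction. The total vote tends to $F$, which has no zero. ∎

**Proof of Theorem 3.** Lemma 2 with $T=RL$ settles stage 1 for $n\gg R$. Now iterate, using $J\lesssim T$. Stage $m$ is settled for $n\gg R^m$, and in RUSBoost1 for $n\gg R^{(m+1)/2}$. Once all stages are settled, $H_n=H_*$. ∎

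**Proof of Theorem 5.** With truncation $\lambda_m\approx1$, so $J\approx T/R$ in Lemma 2. By induction every stage is settled for $n\gg R$. This range includes $N=Re^L$. ∎

### C. Propagation of the delay

Say that stage $m$ is *frozen* on $(T,T']$, where $T\ge RL$, if its learner is one fixed constant throughout that interval and $A_m(T')\lesssim T$.

**Lemma 3.** *Suppose stage $m$ is frozen on $(T,T']$. Let $Z$ be $G_m$ if the constant is 1, and $W_m$ if it is 0. Then $Z\lesssim T$ on the interval, and:*

1. *For $T\ll n\le T'$ and all $x$, $v_m(n,x)\le\ln(T/n)+O(\ln L)$.*
2. *A positive at time $t\in(T,T']$ has $\lambda_{m+1}(t)\gtrsim\lambda_m(t)\,t/T$.*
3. *If $T'\ge2T$, the copies of each $(x,1)$ in $(T'/2,T']$ bring weight $\gtrsim T'^2/(RT)$ to stage $m+1$.*

*Proof.* On the interval, $Z$ receives exactly the positives. So $Z\le S_m(T)+A_m(T')\lesssim T$. For either constant the vote is $\ln(Z/(S_m-Z))$, which gives part 1. A positive has multiplier $S_m/(2Z)$, which gives part 2. Summing over the block gives part 3. ∎

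#### RUSBoost2

Choose $T_1\approx R$, with $T_1\ge RL$, from which stage 1 is settled. For $m\ge2$ define the random quantities
$$J_m=A_m(T_{m-1}),\qquad T_m=L^{K_m}RJ_m.$$
Here $K_m$ is a constant so large that $T_m\ge T_{m-1}$ and Lemma 2 settles stage $m$ from $T_m$. Then $T_m\lesssim R^m$.

**Lemma 4.** *In RUSBoost2, each stage $m\ge2$ is frozen on the range $T_{m-1}\ll n\ll T_m$. For $2\le m<M$,*
$$T_{m+1}/T_m\gtrsim T_m/T_{m-1}.$$
*For $1\le s<M$, there is an event $E_s$ of probability at least $1-\pi_s$ such that $T_M\gtrsim R^{1+(M-1)/s}$ on $E_s\cap\Omega$. On $E_1\cap\Omega$, $T_m\approx R^m$ for all $m$.*

*Proof.* After $\tau$, each negative has rate at least $\lambda_mn^+/t\gtrsim1/R$. With Lemma 1, this shows that every negative table entry is $\approx n/R$ for $n\gg R$.

The positives up to $T_{m-1}$ have total rate $\lesssim T_{m-1}/R$. Each later positive up to time $n$ has rate $\lesssim n/(RJ_m)\approx n/T_m$. The positive total in the table is therefore
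$$\lesssim\frac nR\Big(\frac{T_{m-1}}n+\frac n{T_m}\Big).$$
By (NB), $h_m^n\equiv0$ for $T_{m-1}\ll n\ll T_m$. Also $A_m(T_m)\lesssim J_m\lesssim T_{m-1}$, so the stage is frozen there.

If the right endpoint of this range is at least twice the left, Lemma 3 gives $J_{m+1}\gtrsim T_m^2/(RT_{m-1})$. That is the ratio inequality. Otherwise $T_m\approx T_{m-1}$ and the inequality is trivial.

Let $E_s$ be the event that one of the first $s$ stages misclassifies the first positive. Before $\tau$, every learner predicts 0 and $\lambda_j=2^{1-j}$. Suppose the stages before $j$ classify the first positive correctly. Then its weight and its rate at stage $j$ both equal $2^{1-j}$. With probability $\exp(-2^{1-j})$ it is not drawn there, and it is then misclassified. Hence $\Pr(E_s)\ge1-\pi_s$.

If $j\le s$ is the first stage to misclassify it, then $\lambda_{j+1}(\tau)=2^{-j}\tau\gtrsim R$. Thus $J_{s+1}\gtrsim R$ and $T_{s+1}\gtrsim R^2$. One of the first $s$ ratios $T_{i+1}/T_i$ is therefore $\gtrsim R^{1/s}$, and so are all later ratios. This gives
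$$T_M\gtrsim R^{2+(M-s-1)/s}=R^{1+(M-1)/s}.$$
For $s=1$ all ratios are $\gtrsim R$, so $T_m\approx R^m$. ∎

#### RUSBoost3

Let $k=|\mathcal X|$. Let $E$ be the event that $\tau>k$, the first $k$ positives are distinct, and none of them is drawn at stage 1. Their rate at stage 1 is exactly 1, in RUSBoost1 as well. So
$$\Pr(E)\to k!\,e^{-k}\prod_xP_1(x)>0.$$
On $E$, the $i$th positive, arriving at time $t_i$, has
$$\lambda_2(t_i)=t_i/(2i),\qquad i\le k.\tag{2}$$
On $E\cap\Omega$ these times and weights are all $\approx R$.

**Lemma 5.** *In RUSBoost3, on $E\cap\Omega$, each stage $m\ge2$ is frozen on the range $R^{m-1}\ll n\ll R^m$.*

*Proof.* We show by induction that the copies of each $(x,1)$ bring weight $\gtrsim R^{m-1}$ to stage $m$ by a time $\approx R^{m-1}$. For $m=2$ this is (2).

Assume it for $m$. The earlier stages are settled for $n\gg R^{m-1}$, so Lemma 2 gives $A_m(R^m)\lesssim R^{m-1}$. For $R^{m-1}\ll n\le R^m$, every positive table entry is therefore $\approx R^{m-1}$. The negative total is $\lesssim n/R$. By (NB), the stage is frozen at the constant 1 on the stated range. Part 3 of Lemma 3 gives the claim for $m+1$. ∎

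#### RUSBoost1

Let $E'\subseteq E$ be the event that, in addition, each of the first $k$ positives is drawn at every stage $m\ge2$. At those times $q\le1$, so by (2) each such rate is at least $2i\lambda_m/t_i\ge2^{2-M}$. Hence
$$\Pr(E')\ge\big(1-e^{-2^{2-M}}\big)^{k(M-1)}\Pr(E).$$

Put $U_0=R$ and $U_m=R^{\theta_m}$, so that $U_1=R$. For $m\ge2$,
$$U_m^2=R\,U_{m-1}U_{m-2},\qquad R^{1/4}\le U_m/U_{m-1}\le R^{1/2}.\tag{3}$$

**Lemma 6.** *In RUSBoost1, on $E'\cap\Omega$, each stage $m\ge2$ is frozen on the range $U_{m-2}\ll n\ll U_m$ and is settled for $n\gg U_m$.*

*Proof.* We carry four statements through an induction on $m$.

- **(a)** The stages before $m$ are settled for $n\gg U_{m-1}$.
- **(b)** The copies of each $(x,1)$ bring weight $\gtrsim U_{m-2}$ to stage $m$ at times $\approx U_{m-2}$.
- **(c)** $A_m(n)\lesssim U_{m-2}+n/R$ for all $n$.
- **(d)** If $m\ge3$, positives at times $U_{m-2}\ll t\ll U_{m-1}$ have $\lambda_m(t)\approx t/U_{m-3}$.

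For $m=2$ they follow from Lemma 2 and (2). Assume them up to $m$.

For $t\ge\tau$ we have $qB_m\lesssim t/R\lesssim A_m$. The rates of a positive and a negative are therefore
$$\approx\frac{\lambda_m(t)\,t}{RA_m(t)}\qquad\text{and}\qquad\approx\frac{\lambda_m(t)\,t}{R^2A_m(t)}.\tag{4}$$
By (b), (c) and (3), $A_m(t)\approx U_{m-2}$ for $U_{m-2}\ll t\le U_m$. Fix $n$ with $U_{m-2}\ll n\le U_m$.

*Step 1: positive entries.* We claim that each is $\approx\phi(n)$, where
$$R\,\phi(n)=U_{m-2}+U_{m-1}\min\{1,n/U_{m-1}\}^3 .$$
Split the cumulative rate of $(x,1)$ into three ranges of time.

- Times $\lesssim U_{m-2}$ contribute $\approx U_{m-2}/R$. The upper bound is Lemma 1. The lower bound follows from (b), (c) and (4).
- If $m\ge3$ and $U_{m-2}\ll t\ll U_{m-1}$, each positive has rate $\approx(t/U_{m-1})^2$ by (d) and (3). For $n$ in this range, these rates sum to $\approx n^3/(RU_{m-1}^2)$. At its end the sum is $\approx U_{m-1}/R$.
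- The remaining times contribute $\lesssim U_{m-1}/R$. For $t\approx U_{m-1}$ this is Lemma 1. For $t\gg U_{m-1}$ we have $\lambda_m\approx1$, and (4) gives a total $\lesssim U_m^2/(R^2U_{m-2})=U_{m-1}/R$.

On $E'$ every positive entry is at least 1, so it is comparable to its cumulative rate. This proves the claim.

*Step 2: negative entries.* By (4) and Lemma 1, a period ending at time $u$ on which $A_m\gtrsim V$ contributes rate $\lesssim u^2/(R^2V)$. We have $A_m\gtrsim R$ from time $\tau$. Statement (b) for stage $i+2\le m$ gives $A_m(t)\gtrsim U_i$ for $t\gg U_i$. The negative total is therefore
$$\lesssim\frac1R+\sum_{i=1}^{m-3}\frac{U_{i+1}^2}{R^2U_i}+\frac{n^2}{R^2U_{m-2}}
\ \lesssim\ R^{-1/2}\phi(n)+\frac{n^2}{R^2U_{m-2}} .$$
If $n\ge U_{m-1}$, the last term is at most $(n/U_m)^2\phi(n)$. If $n<U_{m-1}$, the inequality $\alpha+\beta\ge\alpha^{1/3}\beta^{2/3}$ gives
$$R\phi(n)\ge U_{m-2}^{1/3}\,n^2\,U_{m-1}^{-4/3}.$$
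The last term is then at most $R^{-1}(U_{m-1}/U_{m-2})^{4/3}\phi(n)\le R^{-1/3}\phi(n)$.

By (NB) and (c), stage $m$ is frozen at the constant 1 for $U_{m-2}\ll n\ll U_m$. Lemma 2, with $T\approx U_{m-1}$ and $J\lesssim U_{m-2}$, settles it for $n\gg U_m$. This proves the lemma for $m$, and (a) for $m+1$.

*Step 3: the next stage.* First let $m\ge3$. Take the last block of the range in (d), which lies in the frozen range. In it, the copies of each $(x,1)$ have total weight $\approx U_{m-1}^2/(RU_{m-3})=U_{m-2}$ and are classified correctly. Hence $G_m(t)\gtrsim U_{m-2}$ for $t\gg U_{m-1}$. By part 2 of Lemma 3, the same examples bring weight $\gtrsim U_{m-1}$ to stage $m+1$, which is (b). For $m=2$, these two conclusions follow from $G_2\ge(\tau-1)/2$ and from (2).

The negatives in a frozen block at times $\approx U_{m-1}$ are all misclassified. So $W_m(t)\gtrsim U_{m-1}\ge U_{m-2}$ for $t\gg U_{m-1}$. With both counters bounded below,
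$$\lambda_{m+1}(t)\lesssim t/U_{m-2}\qquad\text{for }t\gg U_{m-1}.$$
Together with part 2 of Lemma 3, this gives (d) for $m+1$. Finally, split time at points $\approx U_{m-1}$ and $\approx U_m$ to obtain
$$A_{m+1}(n)\lesssim U_{m-1}+\frac{U_m^2}{RU_{m-2}}+\frac nR\lesssim U_{m-1}+\frac nR .$$
This is (c) for $m+1$. ∎

### D. The frozen stage decides the vote

It remains to show that the other stages rarely outvote a frozen one. Call a time $n$ *exceptional* if $v_j(n,x)>K_0\ln L$ for some $j$ and $x$.

**Lemma 7.** *For a large enough constant $K_0$, the expected number of exceptional times in $[t,2t)$ is $o(t)$, uniformly for $R\le t\le\bar N/2$.*

*Proof.* Fix $j$ and $x$. Let $Q$ be the set of $n\in[t,2t)$ with $v_j(n,x)>K_0\ln L$. Let $Q'$ consist of those $n\in Q$ for which example $n+1$ is $(x,0)$. That example is independent of the past, so
$$\mathbb E|Q'|=\tfrac R{R+1}P_0(x)\,\mathbb E|Q|.$$

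Take $n\in Q'$ such that example $n+1$ is not drawn at stage $j$. The learner is then unchanged. The example's weight $\lambda$ is added to $Z=W_j$ if $h_j^n(x)=1$, and to $Z=G_j$ otherwise. In both cases $Z(n)<L^{-K_0}S_j(n)$. Hence, for large $R$,
$$\lambda_{j+1}(n+1)=\frac{\lambda\,(S_j(n)+\lambda)}{2(Z(n)+\lambda)}\ge\tfrac14\min\{\lambda L^{K_0},S_j(n)\}\ge2^{-M-1}L^{K_0}.$$
Since $S_{j+1}(2t)\lesssim t$, there are at most $t/L$ such times when $K_0$ is large.

On $\Omega$, only $\lesssim t/R$ negatives are drawn at stage $j$ up to time $2t$. So $|Q'|=o(t)$ on $\Omega$, while $|Q'|\le t$ always. Therefore $\mathbb E|Q|=o(t)$. Sum over $j$ and $x$. ∎

**Proof of Theorem 2.** Choose $m$ with $\theta_{m-1}<\theta<\theta_m$. Use the event $E'$ for RUSBoost1, $E_1$ for RUSBoost2 and $E$ for RUSBoost3, each intersected with $\Omega$. These events have the required limiting probabilities, since $1-\pi_1=1/e$.

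By Lemmas 4–6, stage $m$ is frozen on an interval $(T,T']$ with $T\lesssim R^{\theta_{m-1}}$ and $T'\approx R^{\theta_m}$. For every $n\in[N/L,N]$ and every $x$, Lemma 3 gives
$$v_m(n,x)\le-(\theta-\theta_{m-1}-o(1))\ln R .$$
If $n$ is not exceptional, the other votes total at most $MK_0\ln L=o(\ln R)$, so $H_n\equiv0$. By Lemma 7 and Markov's inequality, with probability tending to 1 at most $\delta N/2$ times in $[N/L,N]$ are exceptional. The first $N/L$ times are negligible. ∎

**Proof of Theorem 4.** Work on $E_s\cap\Omega$, where $T_1\approx R$ and $T_M\gtrsim N$. By Lemmas 3 and 4, $H_n\equiv0$ at every nonexceptional time with $T_{m-1}\ll n\ll T_m$ for some $m$. Every other nonexceptional $n\in[R,N]$ satisfies $n\approx T_m$ for some $m$. These times contribute $O(\ln L)$ to $\sum1/n$. By Lemma 7, summed over dyadic intervals, the exceptional times contribute $o(\ln R)$ in expectation. Markov's inequality completes the proof. ∎
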